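# When Affine Corrections Cannot Be Computed: Trust Bias in Click-Only Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Propensity Scoring (IPS) gives no weight to interactions without clicks, so it can be applied to a log from which they were removed. The affine estimator, which corrects for trust bias, cannot: it charges a penalty for every impression. We ask whether any other method can do without these interactions. For rare queries and deterministic logging, we prove that none can. The smallest possible worst-case error in comparing two rankers is exactly their largest difference in penalties times $\prod_k(\epsilon^+_k-\epsilon^-_k)/(\epsilon^+_k+\epsilon^-_k)$, and a new closed-form estimator attains it. We also determine how fast this limit is approached when the biases decay as powers of the rank. If the incorrect-click rate at rank $k$ is $\epsilon^-_1/k$, the correct-click rate is one and examination decays as $1/k$, the optimal error from $N$ interactions with long rankings is of order $(\log\log N/\log N)^{4\epsilon^-_1}$. Lastly, we characterize the randomized logging policies that restore unbiased estimation. Occasionally swapping one pair of items is enough.

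## 1 Introduction

Counterfactual Learning to Rank (CLTR) evaluates and optimizes rankers using logged clicks. Clicks are abundant, but they depend on where items were displayed. Under *position bias*, items at low ranks are rarely examined. Under *trust bias*, non-relevant items at high ranks are often clicked [1].

IPS corrects for position bias by reweighting clicks [5, 16]. Vardasbi, Oosterhuis and de Rijke [15] proved that reweighting cannot correct for trust bias. They introduced the affine estimator, which also subtracts a penalty each time an item is displayed.

This penalty changes what has to be logged. An interaction without clicks contributes nothing to an IPS estimate, and a pipeline built for IPS may discard it. The learning method of Joachims et al. [5], for instance, takes one training example per click. One may also wish to ignore such interactions because it is unclear whether a user saw the page at all. The affine estimator needs them. Is this a property of one estimator, or of trust bias itself?

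We prove that it is a property of trust bias, and we measure how much is lost. The answer has two sides. Trust bias creates the need to account for the missing interactions, but it also causes clicks on queries that would otherwise leave no trace. A suitable estimator can exploit these clicks, to the point where stronger trust bias can leave a *smaller* error.

Our contributions are:

1. A lower bound for all estimators on click-only logs, and an estimator that attains it exactly as the log grows (Theorems 4.3 and 5.2).
2. Matching finite-sample bounds for power-law biases. For the decay rates considered in [15], convergence is logarithmic, with an exponent set by the amount of trust bias (Theorem 6.2 and Corollary 6.3).
3. A characterization of the logging policies that remove the problem, and the exact effect of repeated queries (Theorems 7.1 and 7.2).

Table 1 lists our main notation.

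**Table 1: Notation.**

| Symbol | Description |
|---|---|
| $K$, $N$ | number of displayed items; number of interactions |
| $\gamma$, $c$, $x$ | relevance probabilities; clicks; affine-corrected clicks |
| $\alpha_k$, $\beta_k$ | slope and intercept of the click probability at rank $k$ |
| $b_k$ | penalty at rank $k$: $\beta_k/\alpha_k$ |
| $a$ | difference between the metric weights of two rankers |
| $\Gamma$ | largest difference between the total penalties of two rankers |
| $\Pi(n)$ | $\prod_{k\le\min(n,K)}(1+2b_k)$ |
| $\mathcal E_N$ | minimax error on a click-only log |
| $T_D$ | Chebyshev polynomial of degree $D$ |

## 2 Background and Related Work

This section recalls the affine estimator and the work on which our analysis builds.

### 2.1 Affine corrections for trust bias

For each query $q$, a production ranker displays $K$ items $d_1,\dots,d_K$ in this order. Their relevance probabilities form a vector $\gamma\in[0,1]^K$. In the model of Agarwal et al. [1], rank $k$ is examined with probability $\theta_k>0$. An examined item is clicked with probability $\epsilon^+_k$ if it is relevant, and with probability $\epsilon^-_k<\epsilon^+_k$ otherwise. Hence
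$$P(c_k=1)=\alpha_k\gamma_k+\beta_k,\qquad \alpha_k=\theta_k(\epsilon^+_k-\epsilon^-_k),\qquad \beta_k=\theta_k\epsilon^-_k .$$
We assume that these parameters are known. As usual in position-based models, clicks are independent given $\gamma$.

To compare rankers $f$ and $f'$ under a metric $\Delta$ with weights $\lambda$, put $a_k=\lambda(d_k\mid q,f)-\lambda(d_k\mid q,f')$. The quantity of interest is
$$\delta=\Delta(f)-\Delta(f')=\mathbb E_q\langle a,\gamma\rangle .$$
The affine estimator [15] averages $\langle a,x\rangle$ over all interactions, where
$$x_k=\frac{c_k}{\alpha_k}-b_k,\qquad b_k=\frac{\beta_k}{\alpha_k}.$$
It is unbiased because $\mathbb E[x\mid\gamma]=\gamma$.

Later work extended affine corrections to stochastic logging [11] and doubly robust estimation [10], and showed that averages of individually transformed clicks can only correct affine click models [9]. Trust bias has also been addressed with mixture models [14] and in interleaving [13]. To our knowledge, the cost of losing the interactions without clicks has not been studied.

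### 2.2 Estimating what was not observed

Our problem is related to capture–recapture, with ranks in the role of capture occasions. There, the number of individuals never captured is tied to the highest-order interaction of a contingency table [3], and it is not identifiable when capture probabilities are heterogeneous [7]. Johndrow et al. [6] therefore restrict attention to individuals whose capture probability exceeds a threshold. Trust bias supplies such a threshold at every rank.

The closest minimax result we know is that of Wu and Yang [18]. They estimate the number of unseen symbols from one count per symbol, using Chebyshev polynomials and moment matching. We use both ideas, but our observations have $K$ unequal coordinates, and the rates come from the way these coordinates decay.

Three further ingredients are borrowed. Our alternating weights generalize those of Good and Toulmin [4]. The pairing of estimators with signed measures, and the tangent circles in Lemma 6.4, come from population recovery [2, 8, 12]. We also use a polynomial approximation theorem of de Wolf [17].

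## 3 Click-Only Logs

Let $\mathcal A$ be the finite set of vectors $a$ that can occur. Either ranker may produce either ranking, so we assume $\mathcal A=-\mathcal A$.

**Definition 3.1.** A *population* $P$ is a finitely supported distribution of $(a,\gamma)\in\mathcal A\times[0,1]^K$. Each of $N$ independent interactions draws $(a_i,\gamma_i)$ from $P$ and then generates clicks $c_i$. The *click-only log* contains the pairs $(a_i,c_i)$ with $c_i\ne0$. The *minimax error* is
$$\mathcal E_N=\inf_{\hat\delta}\ \sup_P\ \mathbb E\,|\hat\delta-\delta(P)|,$$
where $\hat\delta$ ranges over all functions of the log, $N$ and the bias parameters.

This definition describes rare queries, as in personal search [16]. Our lower bounds remain valid in the worst case if the log also shows query identifiers. To see this, replace a population by $J$ equally likely queries whose pairs $(a,\gamma)$ are drawn independently from it. As $J\to\infty$ with $N$ fixed, the probability that an identifier recurs tends to zero, and the metric difference tends to $\delta(P)$ in mean.

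Our results are stated in terms of
$$\Gamma=\max_{a\in\mathcal A}|\langle a,b\rangle|,\qquad V=\max_{a,\gamma}\mathbb E\big[\langle a,x\rangle^2\mid\gamma\big],$$
$$\Pi(n)=\prod_{k\le\min(n,K)}(1+2b_k)=\prod_{k\le\min(n,K)}\frac{\epsilon^+_k+\epsilon^-_k}{\epsilon^+_k-\epsilon^-_k}.$$
On a complete log, the affine estimator has error at most $\sqrt{V/N}$.

Suppose that all pairs of rankings can occur and that $\lambda$ is a non-constant function of the rank. Then $\Gamma=0$ exactly when $b_k$, or equivalently $\epsilon^-_k/\epsilon^+_k$, is the same at all ranks. This is also the exceptional case in the impossibility proof of [15].

## 4 Existing Methods and Click-Only Logs

We first consider the affine and IPS estimators, and then prove a bound that applies to every estimator.

### 4.1 The affine and IPS estimators

**Proposition 4.1.**

(i) *If the terms with $c_i=0$ are omitted from the sum in the affine estimator, its worst-case bias is $\Gamma\prod_k(1-\beta_k)$.*

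(ii) *Every estimator of the form $\frac1N\sum_i\langle w(a_i),c_i\rangle$, including IPS with any rank-dependent propensities, has worst-case bias at least $\Gamma/(1+2\max_kb_k)$.*

*Proof.* (i) When $c=0$ we have $x=-b$, so the bias is $\mathbb E[\langle a,b\rangle\mathbf 1\{c=0\}]$. The probability of $c=0$ is largest at $\gamma=0$.

(ii) Fix $a$ with $\langle a,b\rangle=\Gamma$. The bias at $(a,\gamma)$ is an affine function $h(\gamma)$. The expressions $\alpha_k\gamma_k+\beta_k$ vanish at $\gamma=-b$, so $h(-b)=\Gamma$. Put $s=1+2\max_kb_k$ and $\gamma^\pm_k=\frac12\pm(\frac12+b_k)/s\in[0,1]$. Then
$$h(-b)=\tfrac{1+s}2\,h(\gamma^-)+\tfrac{1-s}2\,h(\gamma^+),$$
which gives $\Gamma\le s\max_\pm|h(\gamma^\pm)|$. ∎

### 4.2 No estimator can fully correct for trust bias

The proof above uses a fictitious query with relevance $-b$, which is never clicked. We now imitate this query by a signed combination of real ones. Let $Q_\gamma(c)$ be the probability of the click vector $c$ given $\gamma$. For a finitely supported signed measure $\mu$, let $\|\mu\|$ be the sum of its absolute weights.

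**Lemma 4.2.** *Let $\mu$ be a finitely supported signed measure on $[0,1]^K$ with $\int d\mu=1$ and $\int\gamma\,d\mu=-b$. Put*
$$\tau=\frac1{\|\mu\|}\sum_{c\ne0}\Big|\int Q_\gamma(c)\,d\mu\Big|.$$
*There are populations $P_\pm$ with $\delta(P_\pm)=\pm\Gamma/\|\mu\|$ whose click-only logs are within total variation distance $N\tau$. Consequently, $\mathcal E_N\ge(1-N\tau)\,\Gamma/\|\mu\|$.*

*Proof.* We may assume $\Gamma>0$. Choose $a$ with $\langle a,b\rangle=-\Gamma$. Under $P_\pm$, draw $\gamma$ from $|\mu|/\|\mu\|$ and pair it with $\pm\operatorname{sign}(\mu(\gamma))\,a$. Then $\delta(P_\pm)=\pm\langle a,-b\rangle/\|\mu\|$, as claimed.

An interaction leaves no record with the same probability in both populations. For $c\neq0$, the two probabilities of the record $(a,c)$ differ by $\int Q_\gamma(c)\,d\mu/\|\mu\|$, and those of $(-a,c)$ differ by the opposite amount. The distance is therefore $\tau$ for one interaction and at most $N\tau$ for the log.

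Finally, $|\hat\delta-\delta(P_+)|+|\hat\delta-\delta(P_-)|\ge2\Gamma/\|\mu\|$. Sum this inequality against the pointwise minimum of the two log distributions, which has mass at least $1-N\tau$. ∎

**Theorem 4.3.** *There are two populations with $\delta=\pm\Gamma/\Pi(K)$ whose click-only logs have the same distribution for every $N$. In particular, $\mathcal E_N\ge\Gamma/\Pi(K)$.*

*Proof.* Let $\mu_k$ put weight $1+b_k$ on $0$ and weight $-b_k$ on $1$. Then $\int h\,d\mu_k=h(-b_k)$ for every affine $h$. The product $\mu=\mu_1\otimes\dots\otimes\mu_K$ has $\|\mu\|=\Pi(K)$. It satisfies $\int h\,d\mu=h(-b)$ whenever $h$ is *multi-affine*, that is, affine in each variable separately.

The functions $1$, $\gamma_k$ and $Q_\gamma(c)$ are multi-affine, and $Q_{-b}(c)=0$ for $c\ne0$. Thus Lemma 4.2 applies with $\tau=0$. ∎

In both populations, the items are independently relevant with probabilities $\pi_k=b_k/(1+2b_k)$. Which ranker uses which ranking depends on the parity of the number of relevant items, and the two populations use opposite parities.

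In summary, when $\Gamma>0$ and queries are rare, the failure found in [15] extends from IPS to every method that ignores the interactions without clicks.

## 5 Parity Corrections for Trust Bias

Next, we introduce an estimator that attains the bound of Theorem 4.3.

### 5.1 The parity estimator

Call a real multi-affine function $\phi$ *admissible* if $|\phi|\le1$ on $\{0,1\}^K$ and $\phi(-b)>0$. Define
$$\hat\delta_\phi=\frac1N\sum_{i=1}^N\Big(\langle a_i,x_i\rangle+\langle a_i,b\rangle\,\frac{\phi(x_i)}{\phi(-b)}\Big).\tag{1}$$
If $c_i=0$, then $x_i=-b$ and the summand is zero. Hence $\hat\delta_\phi$ can be computed from the click-only log. Let $M_\phi$ be the maximum of $|\phi(x)|$ over all click vectors.

**Lemma 5.1.** *For every admissible $\phi$ and every population,*
$$\mathbb E|\hat\delta_\phi-\delta|\le\frac{\Gamma}{\phi(-b)}\Big(1+\frac{M_\phi}{\sqrt N}\Big)+\sqrt{\frac VN}.$$

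*Proof.* The first terms in (1) form the affine estimator on the complete log, which has error at most $\sqrt{V/N}$.

By independence, $\mathbb E[\phi(x)\mid\gamma]=\phi(\gamma)$. This lies in $[-1,1]$, since a multi-affine function on a cube takes its extreme values at vertices. The second terms therefore have mean at most $\Gamma/\phi(-b)$ in absolute value, and standard deviation at most $\Gamma M_\phi/\phi(-b)$. ∎

The *parity estimator* is (1) with $\phi(x)=\prod_k(1-2x_k)$. Written out, it averages $\langle a,\hat\gamma\rangle$, where
$$\hat\gamma_k=\frac{c_k}{\alpha_k}-b_k\Big(1-\prod_{j=1}^K\Big(1-\frac{c_j}{\rho_j}\Big)\Big),\qquad\rho_j=\theta_j\,\frac{\epsilon^+_j+\epsilon^-_j}2.\tag{2}$$

**Theorem 5.2.** *For all bias parameters,*
$$\lim_{N\to\infty}\mathcal E_N=\Gamma\prod_{k=1}^K\frac{\epsilon^+_k-\epsilon^-_k}{\epsilon^+_k+\epsilon^-_k},$$
*and the parity estimator attains this limit. Whenever $|\delta|$ exceeds the limit, the estimator selects the better ranker with probability tending to one.*

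*Proof.* Here $\phi(-b)=\Pi(K)$, so Lemma 5.1 matches Theorem 4.3. The last claim follows from the law of large numbers, because the bias is at most $\Gamma/\Pi(K)$. ∎

### 5.2 Relation with the affine estimator and other properties

Eq. (2) is the affine correction with a reweighted penalty: each logged interaction also pays for some unlogged ones. The labels $\hat\gamma_k$ do not depend on the rankers being compared, and the sign of the estimate does not require $N$. If all $\rho_j$ equal $1/(1+t)$, an interaction with $s$ clicks has penalty weight $1-(-t)^s$, which is the Good–Toulmin weight [4].

The limit in Theorem 5.2 does not involve the examination probabilities. Moreover, by Proposition 4.1, IPS can gain at most one factor of the product, whereas the parity estimator gains all $K$.

Table 2 evaluates the formulas for precision@1, so that $\Gamma=b_1-b_5$. It uses the top-5 parameters from [15]: $\theta_k=1/k$, $\epsilon^+_k=1-(k+1)/100$ and $\epsilon^-_k=\epsilon^-_1/k$. Stronger trust bias raises the values for the existing estimators, but lowers the unavoidable error.

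**Table 2: Worst-case bias on click-only logs.**

| $\epsilon^-_1$ | Affine, terms omitted | Any IPS (lower bound) | Parity (optimal) |
|---|---|---|---|
| 0.35 | 0.261 | 0.225 | 0.088 |
| 0.65 | 0.460 | 0.366 | 0.062 |

## 6 Optimal Rates for Long Rankings

As $K\to\infty$, the product in Theorem 5.2 tends to zero exactly when $\sum_kb_k=\infty$. This includes the case $\epsilon^-_k\propto1/k$, so long rankings may seem to solve the problem. However, the variance of the parity estimator can grow rapidly with $K$. This section determines how many ranks can actually be used.

### 6.1 The effective depth of a log

**Definition 6.1.** The biases follow a *power law* with exponents $0\le\nu\le1$ and $\eta>1-\nu$ if, for some $B\ge1$ and all $k\le K$,
$$k^{-\eta}/B\le\alpha_k\le Bk^{-\eta},\qquad k^{-\nu}/B\le b_k\le Bk^{-\nu}.$$
Put $\kappa=\min(\eta,\nu/2)$ and
$$H(n)=n^{1-\nu+\kappa}\big(1+(\eta-\kappa)\log n\big).$$
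For $N\ge3$, the *effective depth* $n_N\ge1$ is the solution of $H(n_N)=\log N$.

These are the exponents of interest. If $\nu>1$, then $\Pi(K)$ stays bounded. If $\eta+\nu\le1$, then $\sum_k\beta_k$ diverges, and interactions without clicks disappear as $K$ grows.

**Theorem 6.2.** *Under a power law there is a constant $C=C(B,\eta,\nu)$ such that, for all $K$, $\mathcal A$ and $N\ge3$,*
$$\frac{\Gamma}{2\,\Pi(Cn_N)}\ \le\ \mathcal E_N\ \le\ \frac{4\,\Gamma}{\Pi(n_N/C)}+\sqrt{\frac VN}.$$

Thus, apart from the error already present on complete logs, $N$ interactions are worth as much as infinitely many interactions with a ranking of length about $n_N$.

The decay rates in [15] are $\nu=1$ and $\eta\in\{1,2\}$. The simulations there freeze the parameters at deep ranks. Letting the decay continue, with $\epsilon^+$ constant, gives the following result.

**Corollary 6.3.** *Let $\theta_k=k^{-\eta}$, $\epsilon^+_k=\epsilon^+$ and $\epsilon^-_k=\epsilon^-_1/k$, with $\eta>0$ and $\xi=\epsilon^-_1/\epsilon^+\in(0,1)$. Fix a set $\mathcal A$ that involves only a fixed number of top ranks and has $\Gamma>0$. Then, up to factors independent of $K$ and $N\ge16$,*
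$$\mathcal E_N\asymp K^{-2\xi}+\begin{cases}(\log\log N/\log N)^{4\xi}&\text{if }\eta>1/2,\\[2pt](\log N)^{-2\xi/\eta}&\text{if }\eta\le1/2.\end{cases}$$

*Proof.* Here $1+2b_k=(k+\xi)/(k-\xi)$, whose logarithm is $2\xi/k+O(k^{-3})$. Hence $\Pi(n)\asymp\min(n,K)^{2\xi}$ for $n\ge1/C$. In the first case $n_N\asymp(\log N/\log\log N)^2$, and in the second $n_N=(\log N)^{1/\eta}$. Since $V$ is fixed, the term $\sqrt{V/N}$ is absorbed. ∎

Position bias therefore affects the rate only up to $\eta=1/2$. Beyond that point the exponent depends on trust bias alone.

We now prove Theorem 6.2. The constants $C_1,C_2,C_3$ below depend only on $B,\eta,\nu$.

### 6.2 Proof of the upper bound

For a binary vector $r$, let $|r|$ be its number of ones. Suppose that $\phi$ is multi-affine in the variables of a set $I$ of ranks. Integrating it against $\bigotimes_{k\in I}\mu_k$ gives
$$\phi(-b)=\prod_{k\in I}(1+2b_k)\cdot\mathbb E\big[(-1)^{|r|}\phi(r)\big],\tag{3}$$
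where the $r_k$, $k\in I$, are independent Bernoulli variables with means $\pi_k\le b_k$. So $\phi$ only has to imitate parity on vectors with few ones. The next lemma does this with a small $M_\phi$.

**Lemma 6.4.** *Let $I$ be a non-empty set of ranks, $\ell\ge1$ an integer, and $0<\alpha\le\min(1/8,\min_{k\in I}\alpha_k)$. There is a multi-affine $\phi$ in the variables of $I$ such that $|\phi|\le1$ on $\{0,1\}^I$ and*
$$(-1)^{|r|}\phi(r)\ge1-2e^{-\ell}\quad\text{whenever }|r|\le\ell.$$
*It can be chosen to satisfy either of the following bounds:*

(a) $\log M_\phi=O\big(\sqrt{|I|\ell}\,\log(1/\alpha)\big)$, *with an absolute constant;*

(b) $\log M_\phi\le13\ell/\alpha+2\sum_{k\in I}\beta_k$.

*Proof.* Let $h(s)=(-1)^s\mathbf 1\{s\le\ell\}$. It suffices to find a multi-affine $g$ that obeys the size bound and satisfies $|g(r)-h(|r|)|\le e^{-\ell}$ on $\{0,1\}^I$. We then take $\phi=g/(1+e^{-\ell})$.

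(a) We use the following theorem of de Wolf [17, Section 2.1]. Let $0<t\le m/2$ and $2^{-m}\le\varepsilon\le1/3$. If a Boolean function on $\{0,1\}^m$ is constant for $t\le|r|\le m-t$, then some multi-affine polynomial of degree $O(\sqrt{tm}+\sqrt{m\log(1/\varepsilon)})$ approximates it within $\varepsilon$ at every point.

The function $h(|r|)$ is a difference of two Boolean functions that vanish for $|r|\ge\ell+1$. If $\ell+1\le|I|/2$, apply the theorem to each with $t=\ell+1$ and $\varepsilon=e^{-\ell}/2$. Otherwise, represent $h(|r|)$ exactly, with degree at most $|I|\le2\sqrt{|I|\ell}$. In both cases we obtain $g$ of degree at most $D=O(\sqrt{|I|\ell})$, with $|g|\le2$ on $[0,1]^I$.

For every click vector, $|x_k-\frac12|\le1/\alpha$. The univariate polynomial $t\mapsto g\big(\frac12+\frac{t\alpha}2(x-\frac12)\big)$ is therefore bounded by $2$ on $[-1,1]$. By the extremal growth property of Chebyshev polynomials, its value at $t=2/\alpha$ satisfies
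$$|g(x)|\le2\,T_D(2/\alpha)\le2(4/\alpha)^D.$$

(b) Let $O$ be the unit circle, and let $O'$ be the circle $|z-(1-\alpha)|=\alpha$, which touches it at $z=1$. Put $\zeta(z)=1/(1-z)$. Away from $z=1$, the real part of $\zeta$ equals $1/2$ on $O$, equals $1/(2\alpha)$ on $O'$, and lies between these values in the crescent between the circles.

Every $y$ with $|y|=1/2$ lies in this crescent. It has distance at least $1/4$ from $O'$, and $\operatorname{Re}\zeta(y)\ge2/3$. For every integer $s\ge0$, Cauchy's formula gives
$$y^s=\frac1{2\pi i}\Big(\oint_O-\oint_{O'}\Big)\frac{z^s\,e^{24\ell(\zeta(z)-\zeta(y))}}{z-y}\,dz .$$
The point $z=1$ causes no difficulty, because the numerator is bounded in the crescent. The contribution of $O$ has modulus at most $2e^{-4\ell}$. The contribution of $O'$ is the integral of $z^s$ against a complex measure that does not depend on $s$ and has norm at most $4\alpha e^{12\ell/\alpha}$.

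Now $h(s)$ is the average of $y^s\sum_{j=0}^\ell(-y)^{-j}$ over the circle $|y|=1/2$, and the sum has modulus at most $2^{\ell+1}$. Averaging therefore gives a complex measure $\omega$ on $O'$ with $\|\omega\|\le e^{13\ell/\alpha}$ and
$$\Big|h(s)-\int z^s\,d\omega\Big|\le2^{\ell+2}e^{-4\ell}\le e^{-\ell}\quad\text{for all }s\ge0 .$$
Define
$$g(x)=\operatorname{Re}\int\prod_{k\in I}\big(1-(1-z)x_k\big)\,d\omega(z).$$
At a binary vector $r$ the product equals $z^{|r|}$, so $g$ has the required accuracy.

For $z\in O'$, the number $w=1-z$ satisfies $|w-\alpha|=\alpha$. Hence $|w|\le2\alpha$ and $|1-w/\alpha_k|\le1$. For every click vector this gives
$$|1-wx_k|\le|1-wc_k/\alpha_k|+|w|b_k\le1+2\beta_k,$$
and (b) follows. ∎

We apply the lemma to blocks of ranks. Fix an integer $1\le n\le K$. For $0\le j\le\log_2n$, put
$$n_j=n2^{-j},\qquad I_j=\{k:n_j/2<k\le n_j\},\qquad\ell_j=\lceil4Bn^{1-\nu}\rceil+j+3 .$$
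The blocks $I_j$ partition $\{1,\dots,n\}$. Let $\phi_j$ be given by Lemma 6.4 for $I_j$, $\ell_j$ and $\alpha=n_j^{-\eta}/(8B)$, and put $\phi=\prod_j\phi_j$.

*The value $\phi(-b)$.* In (3), the number of ones in block $I_j$ has mean at most $\sum_{k\in I_j}b_k\le2Bn^{1-\nu}$. Markov's inequality for $e^{|r|}$ gives
$$P(|r|>\ell_j)\le\exp\big((e-1)\,2Bn^{1-\nu}-\ell_j\big)\le e^{-j-3}.$$
Hence $\mathbb E[(-1)^{|r|}\phi_j(r)]\ge1-4e^{-j-3}$. Since $\sum_{j\ge0}4e^{-j-3}<1/2$, the function $\phi$ is admissible and $\phi(-b)\ge\Pi(n)/2$.

*The size $M_\phi$.* We have $|I_j|\le n_j$ and $\ell_j=O((j+1)n^{1-\nu})$. If $\eta>\nu/2$, we use (a) in every block and obtain
$$\log M_\phi=O\Big(n^{1-\nu/2}\log(2n)\sum_j2^{-j/2}\sqrt{j+1}\Big).$$
If $\eta\le\nu/2$, we use (b) and obtain
$$\log M_\phi=O\Big(n^{1-\nu+\eta}\sum_j(j+1)2^{-j\eta}+\sum_kk^{-\eta-\nu}\Big).$$
All three series converge, so $\log M_\phi\le C_1H(n)$ in both cases.

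Finally, take $n=\min(K,\lfloor n_N/C\rfloor)$, and use $\phi=1$ if $n=0$. For $n\ge1$ we have $H(n)\le C^{-(1-\nu+\kappa)}\log N$, where $1-\nu+\kappa>0$. A sufficiently large $C$ therefore ensures $M_\phi\le\sqrt N$, and Lemma 5.1 gives the upper bound. ∎

### 6.3 Proof of the lower bound

We keep the construction of Theorem 4.3 at the top ranks. At the remaining ranks we use a measure of smaller norm, which can be detected in principle but not from $N$ interactions. It is based on a classical extrapolation formula.

**Lemma 6.5.** *For $D\ge1$ and $u\ge0$, there is a finitely supported signed measure $\sigma_{D,u}$ on $[0,1]$ such that $\int g\,d\sigma_{D,u}=g(-u)$ for all polynomials $g$ of degree at most $D$, and*
$$\|\sigma_{D,u}\|=T_D(1+2u)\le e^{2D\sqrt u}.$$

*Proof.* For $u=0$, take the unit mass at $0$. Otherwise, let $0=t_0<\dots<t_D=1$ be the points where $T_D(1-2t_i)=(-1)^i$. Give $t_i$ the value at $-u$ of its Lagrange basis polynomial. This weight has sign $(-1)^i$, so choosing $g(t)=T_D(1-2t)$ gives the norm. The inequality follows from $1+2u\le\cosh(2\sqrt u)$ and $T_D(\cosh v)=\cosh(Dv)$. ∎

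Let $n=\lceil n_N\rceil$, and suppose for now that $n<K$. Put $u=Bn^{-2\kappa}$, so that $b_k\le u$ for all $k>n$. Since $\beta_k\le B^2k^{-\eta-\nu}$, there is a constant $C_2\ge1$ with
$$W:=2\Big(1+\frac1u\Big)\sum_{k>n}\beta_k\le C_2\,n^{1-\eta-\nu+2\kappa}.$$
Let $D=\lceil e^2C_2n^{1-\nu+\kappa}\rceil$ and $\sigma=\sigma_{D,u}$. Define $\mu$ as the product of $\mu_1,\dots,\mu_n$ and the image of $\sigma$ under $t\mapsto(tb_k/u)_{k>n}$. This measure is supported in $[0,1]^K$ and has mass one and mean $-b$. Its norm is
$$\|\mu\|=\Pi(n)\,\|\sigma\|\le\Pi(n)\exp(C_3n^{1-\nu}).\tag{4}$$

*The distance $\tau$.* If $c$ has a click in the top $n$ ranks, then $\int Q_\gamma(c)\,d\mu=0$, as in Theorem 4.3. At a rank $k>n$ the click probability is $s\beta_k$, where $s=1+t/u$. For any other $c\ne0$, we therefore have
$$\int Q_\gamma(c)\,d\mu=\int\prod_{k>n}(s\beta_k)^{c_k}(1-s\beta_k)^{1-c_k}\,d\sigma .$$
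Expand the integrand in powers of $s$. It has no constant term, and $\int s^j\,d\sigma=0$ for $1\le j\le D$ because $s=0$ at $t=-u$.

Summed over $c$, the absolute coefficients of $s^j$ are at most the coefficient of $s^j$ in $\prod_{k>n}(1+2s\beta_k)$. This is at most $(2\sum_{k>n}\beta_k)^j/j!$. Using $|s|\le1+1/u$, $\|\sigma\|\le\|\mu\|$ and $W\le D$, we get
$$\tau\le\sum_{j>D}\frac{W^j}{j!}\le\Big(\frac{eW}D\Big)^D\le\big(e^{-1}n^{\kappa-\eta}\big)^D\le e^{-7H(n)}\le N^{-7}.$$
Lemma 4.2 now gives $\mathcal E_N\ge\Gamma/(2\|\mu\|)$.

*The norm $\|\mu\|$.* For $k>n$ we have $\log(1+2b_k)\ge k^{-\nu}/B\ge n^{1-\nu}/(Bk)$. Fix an integer $L$ with $\log(L/2)\ge BC_3$. If $Ln\le K$, then
$$\log\frac{\Pi(Ln)}{\Pi(n)}\ge\frac{n^{1-\nu}}B\log\frac L2\ge C_3n^{1-\nu},$$
and (4) gives $\|\mu\|\le\Pi(Ln)$. If $Ln>K$, which includes the case $n\ge K$, then $\Pi(Ln)=\Pi(K)$ and we use Theorem 4.3 instead. In both cases $\mathcal E_N\ge\Gamma/(2\Pi(Ln))$. Since $Ln\le2Ln_N$, this completes the proof of Theorem 6.2. ∎

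## 7 Randomization and Repeated Queries

So far, each query was seen once and displayed in a fixed order. This section relaxes each assumption in turn.

### 7.1 Randomized logging

First we consider *which logging policies make the interactions without clicks unnecessary*. Suppose that item $d_j$ is displayed at rank $y(j)$, where $y$ is a random permutation. It has a known distribution, is independent of the query, equals the identity with positive probability, and is recorded with the clicks. Let
$$p=P\big(b_{y(j)}\ne b_j\text{ for some }j\big).$$

**Theorem 7.1.** *Let $\Gamma>0$.*

(i) *If $p=0$, then $\mathcal E_N\ge\Gamma/\Pi(K)$ for all $N$, and no estimator is unbiased.*

(ii) *If $p>0$, there is an unbiased estimator that is linear in the clicks.*

(iii) *Every policy with $p>0$ has $\mathcal E_N\ge\frac{\Gamma}{2\Pi(K)}\min\{1,(8Np)^{-1/2}\}$. For fixed bias parameters and $\mathcal A$, swapping one pair of ranks with different penalties with probability $p\le1/2$ gives error $O((Np)^{-1/2})$.*

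*Proof.* (i) Given $y$, item $d_j$ is clicked with probability $\alpha_{y(j)}(\gamma_j+b_{y(j)})$. If $y$ preserves all penalties, these expressions vanish at $\gamma=-b$. Records with such a $y$ therefore have equal probabilities under the two populations $P_\pm$ of Theorem 4.3. When $p=0$, this covers all records.

(ii) Some item $d^*$ appears at ranks $k$ and $k'$ with $b_k\ne b_{k'}$, with positive probabilities $p_k$ and $p_{k'}$. Write $c(d)$ for the click on item $d$, and put
$$S=\frac{c(d^*)}{b_k-b_{k'}}\Big(\frac{\mathbf 1\{d^*\text{ at }k\}}{p_k\alpha_k}-\frac{\mathbf 1\{d^*\text{ at }k'\}}{p_{k'}\alpha_{k'}}\Big).$$
The relevance of $d^*$ cancels in the expectation, so $\mathbb E[S\mid\gamma]=1$. Hence
$$\sum_ja_j\Big(\frac{c(d_j)}{\alpha_{y(j)}}-\mathbb E[b_{y(j)}]\,S\Big)$$
has conditional mean $\langle a,\gamma\rangle$. It is zero when there are no clicks, so its average can be computed from the log.

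(iii) For a single swap, $\mathbb E S^2=O(1/p)$, which gives the upper bound.

For the lower bound, write the distributions of the outcome of one interaction under $P_\pm$ as $F\pm G$, so that $|G|\le F$. The outcome "no record" has the same probability in both. By the proof of (i), $G$ therefore vanishes outside a set of $F$-mass at most $p$.

For $0<t\le1$, the mixtures $\frac{1\pm t}2P_++\frac{1\mp t}2P_-$ have $\delta=\pm t\Gamma/\Pi(K)$ and outcome distributions $F\pm tG$. Their Hellinger affinity is $\sum\sqrt{F^2-t^2G^2}\ge1-pt^2$. The two logs are thus within total variation distance
$$\sqrt{1-(1-pt^2)^{2N}}\le t\sqrt{2Np}.$$
Take $t=\min\{1,(8Np)^{-1/2}\}$ and conclude as in Lemma 4.2. ∎

Part (ii) removes trust bias with a linear function of the clicks. This is consistent with the theorem of [15], whose proof keeps each item at a fixed rank.

### 7.2 Repeated queries

Next, we consider *whether repetition can replace randomization*. Suppose that each of $N$ sampled queries is issued a known number $m$ of times with the production ranking, with independent clicks given $\gamma$. Each record identifies its query and its repetition number.

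**Theorem 7.2.** *In this setting,*
$$\lim_{N\to\infty}\mathcal E_N=\frac{\Gamma}{\prod_{k=1}^KT_m(1+2b_k)}.$$

*Proof.* If a query appears in the log, its missing repetitions are known to have had no clicks. The log thus shows the full $m\times K$ click table of every query whose table is non-zero.

The probability of a non-zero table is a polynomial of degree at most $m$ in each $\gamma_k$, and it vanishes at $\gamma=-b$. The proof of Lemma 4.2 applies to tables without change. Taking $\mu=\bigotimes_k\sigma_{m,b_k}$ gives $\tau=0$ and the lower bound.

For the upper bound, expand $\prod_kT_m(1-2\gamma_k)$ and replace each $\gamma_k^j$ by the product of $x_k$ over the first $j$ repetitions. The resulting statistic has mean $\prod_kT_m(1-2\gamma_k)\in[-1,1]$. On the zero table it equals $\prod_kT_m(1+2b_k)$. Use this statistic and this value in place of $\phi(x)$ and $\phi(-b)$ in (1), with $\langle a,x\rangle$ taken from the first repetition. The proof of Lemma 5.1 then applies. ∎

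The unavoidable error therefore falls geometrically with $m$, but when $\Gamma>0$, no fixed number of repetitions removes it.

## 8 Conclusion

We have studied whether correcting for trust bias requires the interactions in which nobody clicked. For rare queries and deterministic logging it does, and the error of the best method without them is given by an exact product formula. The parity estimator attains this error by reweighting the penalties of the affine estimator. Long rankings reduce the error, but when incorrect clicks decay as $1/k$, they do so only at a logarithmic rate in the size of the log. A system affected by trust bias should therefore either keep its impressions without clicks, or occasionally swap two items whose ranks have different penalties.

Our results are theoretical and concern the worst case, with known bias parameters and conditionally independent clicks. Future work could consider estimating the bias parameters from click-only logs as well, and could test how the parity and swap estimators perform when used to train ranking models.
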